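# Counting EFX Allocations: Tight Bounds for Up to Three Surplus Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few allocations can be envy-free up to any good (EFX) when $m$ indivisible goods are divided among $n$ agents. For $m=n+2$, Neoh and Teh (2025) placed the minimum between $n$ and $n^2$. For $m=n+3$, the known general bounds were $1$ and $n!$. We show that the minimum is exactly $n$ in both cases, for additive as well as for general monotone valuations. The upper bound holds for every $m>n$: we construct additive instances with positive values and exactly $n$ EFX allocations. This proves the conjectured lower bound of Neoh and Teh for three surplus goods, and shows that it cannot be raised for any $m>n$.

## 1 Introduction

Fair division asks how to share resources among people whose preferences differ. When goods are indivisible, envy may be unavoidable, and a standard substitute for envy-freeness is *envy-freeness up to any good (EFX)* (Caragiannis et al. 2019). It requires that an agent's envy disappear whichever good is removed from the envied bundle.

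For monotone valuations, it is now known for which numbers of agents $n$ and goods $m$ an EFX allocation is guaranteed. Two agents always have one (Plaut and Roughgarden 2020). For arbitrary $n$, existence was proved for $m\le n+3$ by Mahara (2024), and for $m\le n+4$ by Cui, Wang, and Wei (2026). It can fail whenever $n\ge3$ and $m\ge n+5$ (Akrami et al. 2026). To our knowledge, the general additive case remains open.

Much less is known about the *number* of EFX allocations, which measures how much choice the requirement leaves. Suksompong (2020) showed that two agents can have as few as two. Neoh and Teh (2025) considered arbitrary $n$ and determined the minimum for $m\le n+1$. For $m=n+2$, they proved a lower bound of $n$ and an upper bound of $n^2$. They found instances attaining the lower bound for $n\le4$, but their random search for $n=5$ found none with fewer than $14$ EFX allocations. For larger $m$, they gave an upper bound of $n!$, and they conjectured that there are always at least $n$ EFX allocations.

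### 1.1 Our Contributions

Our main result is the following. Table 1 compares it with earlier bounds.

**Theorem 1.1.** *Let $n\ge2$.*

1. *For every $m>n$, some instance with additive valuations and positive values has exactly $n$ EFX allocations.*
2. *If $n<m\le n+3$, every instance with monotone valuations has at least $n$ EFX allocations.*

| Goods | Valuations | Previously known | This work |
|---|---|---|---|
| $m=n+2$ | additive or monotone | LB: $n$, UB: $n^2$ | **exactly $n$** |
| $m=n+3$ | additive or monotone | LB: $1$, UB: $n!$ | **exactly $n$** |
| $m=n+4$ | additive or monotone | LB: $1$, UB: $n!$ | **UB: $n$** |
| $m\ge n+5$ | additive | UB: $n!$ | **UB: $n$** |

*Table 1: Lower bounds (LB) and upper bounds (UB) on the minimum number of EFX allocations, for general $n$.*

In Section 3, we prove the first part. The EFX allocations of our instance differ only in who receives one particular good.

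In Section 4, we prove the second part for $m=n+3$. The proof uses no earlier existence theorem. The lower bounds for $m\in\{n+1,n+2\}$ are due to Neoh and Teh (2025), and we include a short proof of them in the appendix for completeness.

### 1.2 Further Related Work

Amanatidis, Markakis, and Ntokos (2020) proved existence for $n+2$ goods under additive valuations. Lim, Neoh, and Teh (2026) studied the welfare cost of EFX with few surplus goods.

Our lower bound builds on several known ideas. From Neoh and Teh (2025), we take the approach of serving a designated agent last and associating allocations with the agents who hold several goods. Lemma 4.2 extends the exchange argument behind their join-graph. We use envy cycle elimination (Lipton et al. 2004) and Pareto improvements along envy paths (Chaudhury et al. 2021). Our partial allocations satisfy an invariant similar to the admissibility condition of Cui, Wang, and Wei (2026). Lemma 4.6 adapts the cut-and-choose count of Suksompong (2020) to a setting where other agents rule out some bundles.

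## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ *agents* and a set $G$ of $m$ *goods*. Each agent $i$ has a valuation $v_i:2^G\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Valuations are *monotone*, meaning that $v_i(S)\le v_i(T)$ whenever $S\subseteq T$. A valuation is *additive* if $v_i(S)=\sum_{g\in S}v_i(g)$ for all $S$. We identify $g$ with $\{g\}$, and write $S+g$ and $S-g$ for $S\cup\{g\}$ and $S\setminus\{g\}$. A *pair* or *triple* is a set of two or three goods.

An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is an ordered partition of $G$ into possibly empty bundles. A *partial allocation* may leave goods unallocated.

**Definition 2.1 (EFX).** An allocation $\mathcal A$ is *EFX* if $v_i(A_i)\ge v_i(A_j-g)$ for all $i,j\in N$ and all $g\in A_j$.

A weaker definition for additive valuations removes only positively valued goods. Theorem 1.1 also holds under that definition, because our construction has no zero values.

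A bundle is *large* if it contains at least two goods. The *core* of an allocation is the union of its large bundles. In an EFX allocation, every agent values her bundle at least as much as each good in the core.

The *envy graph* of a partial allocation $\mathcal Y$ has an edge $i\to j$ whenever $i$ strictly prefers $Y_j$ to $Y_i$. Rotating the bundles along a cycle makes every agent on it better off. If the graph is acyclic, every agent is reachable from a *source*, that is, an agent with no incoming edge.

Let $i_0\to\dots\to i_r$ be a path, with $r=0$ allowed, and suppose that $i_r$ strictly prefers a set $Z$ to her bundle. To *shift along the path with $Z$* is to give $Y_{i_{s+1}}$ to $i_s$ for each $s<r$, and $Z$ to $i_r$. Every agent on the path gains. In the collection of bundles, $Y_{i_0}$ is replaced by $Z$ and nothing else changes.

## 3 EFX with Any Number of Goods

We begin with the upper bound. The construction arranges $n-1$ valuable goods in a chain. If one of them lies in a large bundle, the owners of all earlier ones are forced.

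**Theorem 3.1.** *For all $n\ge2$ and $m>n$, there is an additive instance with positive integer values that has exactly $n$ EFX allocations.*

*Proof.* Let $k=m-n$. The goods are $g_1,\dots,g_{n-1}$, a set $R$ of $k$ further goods, and a good $z$. The values are as follows.

| | $g_j$ | each good of $R$ | $z$ |
|---|---|---|---|
| agent $i<n$ | $m\,2^{n-j}$ if $j\ge i$, and $1$ if $j<i$ | $2$ | $2$ |
| agent $n$ | $k(n+1)-j$ | $n+1$ | $1$ |

We use two properties.

**(a)** If $i\le j<n$, then agent $i$ values $g_j$ more than the whole set $G\setminus\{g_i,\dots,g_j\}$. Indeed, that set is worth at most $m(2^{n-j}-2)+2(m-1)<m\,2^{n-j}$.

**(b)** If $T\subseteq R+z$ and $R\not\subseteq T$, then
$$v_n(R)>v_n(g_1)>\dots>v_n(g_{n-1})>v_n(T).$$
The last inequality holds because $v_n(T)\le(k-1)(n+1)+1=k(n+1)-n$.

Give $g_i$ to agent $i$ for each $i<n$, give $R$ to agent $n$, and give $z$ to any agent. These $n$ allocations are EFX, by (a) with $j=i$ and by (b). We show that every EFX allocation $\mathcal A$ is one of them.

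**Case 1: each $g_j$ forms a singleton bundle.** The remaining agent holds $R+z$. She must be agent $n$, who would otherwise envy this bundle after the removal of $z$. As $z$ is in the core, each agent $i<n$ has value at least $2$, and so holds some $g_j$ with $j\ge i$. This forces $A_i=\{g_i\}$ for all $i<n$.

**Case 2: some $g_j$ is in the core.** Take the largest such $j$. Every agent values her bundle at least as much as $g_j$. By (a), each agent $i\le j$ holds one of $g_i,\dots,g_j$. Considering $i=j,j-1,\dots,1$ in turn gives $g_i\in A_i$ for all $i\le j$.

Agent $n$ cannot hold a good $g_\ell$ with $\ell>j$, since it would be her only good and $v_n(g_\ell)<v_n(g_j)$. Hence $A_n\subseteq R+z$, and (b) gives $R\subseteq A_n$. The only good that can accompany $g_j$ is now $z$. Thus $A_j=\{g_j,z\}$, $A_n=R$, and $A_i=\{g_i\}$ for $i<j$.

The agents $j+1,\dots,n-1$ hold the goods $g_{j+1},\dots,g_{n-1}$, one each. Since $z$ is in the core, the argument of Case 1 gives $A_i=\{g_i\}$ for these agents too. ∎

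## 4 EFX with Few Goods

We now turn to the matching lower bound.

**Theorem 4.1.** *When $m=n+3$, every instance with monotone valuations has at least $n$ EFX allocations.*

We first remove ties. For each agent $i$, order the subsets of $G$ by value, then by cardinality, and then by a fixed arbitrary order. The resulting strict order $\succ_i$ ranks every set above its proper subsets. An allocation that is EFX for these orders is EFX for the original valuations, so it suffices to count the former. From now on, "prefers", "favorite", "envy" and "EFX" refer to these orders.

All allocations considered below have nonempty bundles, so EFX needs to be checked only against proper subsets of large bundles. With $n+3$ goods, the large bundles have sizes $(4)$, $(3,2)$ or $(2,2,2)$.

We call an allocation of shape $(3,2)$ *mixed*, and say that it *involves* the two holders of large bundles. An allocation is *flat* if every bundle has one or two goods. A flat allocation is EFX exactly when every agent prefers her bundle to each good in the core. An agent is *anchored* in a flat allocation if she holds her favorite good of the core.

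**Lemma 4.2.** *If each of $r$ agents is anchored in some flat EFX allocation, then there are at least $r$ flat EFX allocations.*

*Proof.* Let each flat EFX allocation divide one unit of credit equally among its anchored agents, if it has any. Consider such an allocation, with a nonempty set $D$ of anchored agents. Each member of $D$ holds her favorite core good and one other good. Permuting these other goods among $D$ yields $|D|!$ flat EFX allocations, all with the same core and the same anchored agents. Hence each member of $D$ receives total credit at least $|D|!/|D|\ge1$. ∎

**Definition 4.3.** An agent is *settled* if she holds four goods in some EFX allocation, or is anchored in some flat EFX allocation.

Each settled agent accounts for one EFX allocation. We will show that every unsettled agent is involved in a mixed EFX allocation. The main difficulty is that two agents might rely on the same mixed allocation.

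To find mixed allocations, we set one agent aside and improve the bundles of the others.

**Definition 4.4 ($w$-state).** Fix $w\in N$. Let $\mathcal Y$ be a partial allocation to $N\setminus\{w\}$ in which at most one agent holds a pair and all others hold singletons. Let $Q(\mathcal Y)$ be the set of goods that are unallocated or lie in the pair. We call $\mathcal Y$ a *$w$-state* if

- every agent in $N\setminus\{w\}$ prefers her bundle to each good in $Q(\mathcal Y)$; and
- the favorite good of $w$ in $Q(\mathcal Y)$ is unallocated.

If the agents other than $w$ each pick a favorite remaining good, in any order, the result is a $w$-state. A partial or complete allocation *dominates* $\mathcal Y$ if no agent in $N\setminus\{w\}$ is worse off in it than in $\mathcal Y$.

**Lemma 4.5.** *Let $m=n+3$, and let $w$ be unsettled. Every $w$-state is dominated by a mixed EFX allocation involving $w$.*

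*Proof.* There are finitely many $w$-states, so it suffices to treat a state $\mathcal Y$ that is dominated by no other $w$-state. Its envy graph on $N\setminus\{w\}$ is acyclic, since rotating a cycle would give another $w$-state. Let $Q=Q(\mathcal Y)$, let $P$ be the set of unallocated goods, and let $t\in P$ be the favorite good of $w$ in $Q$.

We will repeatedly use the following observation. If a source holds a singleton $y$, then every agent in $N\setminus\{w\}$ weakly prefers her bundle to each good in $Q+y$.

**Case 1: all bundles are singletons.** Here $Q=P$ and $|P|=4$.

We claim that no agent in $N\setminus\{w\}$ prefers a pair $Z\subseteq P$ to her bundle. Suppose that $h$ does, and take a path to $h$ from a source, who holds some good $y$. If $y\succ_w t$, shift along the path with $Z$. Otherwise, add a good of $P-t$ to the source's bundle. In both cases, the favorite good of $w$ in $P+y$ is unallocated. We obtain a different $w$-state dominating $\mathcal Y$, a contradiction.

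As $w$ is unsettled, giving her $P$ does not produce an EFX allocation. So some agent $h\ne w$ prefers a triple $T\subseteq P$ to her bundle. Take a path to $h$ from a source $\ell$ holding $y$, and put $Z=(P\setminus T)+y$.

If $T\succ_w Z$, give $T$ to $w$ and $Z$ to $\ell$. Otherwise, shift along the path with $T$ and give $Z$ to $w$. Either allocation is mixed and dominates $\mathcal Y$. Agent $w$ has the large bundle that she prefers. The other agents satisfy EFX by the claim and the observation.

**Case 2: an agent $j$ holds a pair.** Here $|Q|=5$ and $|P|=3$.

If no agent in $N\setminus\{w\}$ prefers a pair in $P$ to her bundle, give $P$ to $w$. This is EFX because $t\in P$, and we are done. Assume therefore that some agent $h$ prefers a pair $Z\subseteq P$ to her bundle. Put $T=Q\setminus Z$, so that $Y_j\subset T$.

Consider any source $\ell$ holding a singleton $y$. We must have $y\succ_w t$. Otherwise, adding a good of $P-t$ to the bundle of $\ell$ and giving the rest of $P$ to $w$ would anchor $w$ in a flat EFX allocation. Moreover, $h$ is not reachable from $\ell$. Otherwise, shifting along such a path with $Z$ and giving $(P\setminus Z)+y$ to $w$ would again anchor $w$ in a flat EFX allocation.

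It follows that $j$ is a source and has a path $\pi$ to $h$. No vertex of $\pi$ is reachable from a source holding a singleton. Shift along $\pi$ with $Z$, and call the result $\mathcal Y'$. It dominates $\mathcal Y$, has $Q(\mathcal Y')=Q$, and leaves exactly $T$ unallocated. By the choice of $\mathcal Y$, it is not a $w$-state. Hence $t\in Z$.

We claim that no agent $h'\neq w$ prefers a pair $Z'\subseteq T$ to her bundle in $\mathcal Y$. Suppose that one does, and consider the envy graph of $\mathcal Y$.

- If $h'$ is reachable from $j$, shift along such a path with $Z'$. The good $t$ remains unallocated, so we obtain a different $w$-state dominating $\mathcal Y$.
- Otherwise, there is a path $\pi'$ to $h'$ from a source holding a singleton $y$, and $\pi'$ is disjoint from $\pi$. Shift along $\pi$ with $Z$ and along $\pi'$ with $Z'$, and give $(T\setminus Z')+y$ to $w$. This anchors $w$ in a flat EFX allocation.

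Both outcomes are impossible, which proves the claim.

If $Z\succ_w T$, complete $\mathcal Y$ by giving $Z$ to $w$ and enlarging the bundle of $j$ to $T$. Otherwise, complete $\mathcal Y'$ by giving $T$ to $w$. Either allocation is mixed and dominates $\mathcal Y$. Agent $w$ has the large bundle that she prefers, and the others satisfy EFX by the claim and Definition 4.4. ∎

Next, we need a fact about two agents and a set $Q$ of five goods. A pair in $Q$ is *strong* for an agent if she prefers it to every single good of $Q$. In particular, every pair containing her favorite good of $Q$ is strong for her.

A *split* gives a pair in $Q$ to one agent and the remaining triple to the other. An agent *accepts* a part if she prefers it to every proper subset of the other part. Given a family of *forbidden* pairs, a split is *valid* if both agents accept their parts and the triple contains no forbidden pair.

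**Lemma 4.6.** *Suppose that, for one of the two agents, every strong pair intersects every forbidden pair. Then there are at least two valid splits, unless the agents have the same favorite good in $Q$ and both prefer it to every pair of the other four goods.*

The proof is in the appendix. We can now show that an unsettled agent with only one mixed allocation does not have to share it.

**Lemma 4.7.** *Let $m=n+3$. Suppose that an unsettled agent $w$ is involved in exactly one mixed EFX allocation $\mathcal A$, and let $j$ be the other agent involved. Then $j$ holds four goods in some EFX allocation.*

*Proof.* By Lemma 4.5, $\mathcal A$ dominates every $w$-state. Let $H=N\setminus\{w,j\}$, and write $A_h=\{y_h\}$ for $h\in H$. There is a $w$-state in which $h$ picks first, so $y_h$ is her favorite good in all of $G$.

Let $Q=A_w\cup A_j$, and let $a$ and $b$ be the favorite goods of $w$ and $j$ in $Q$, respectively. We say that $h\in H$ *claims* a set $C\subseteq Q$ if $C\succ_h y_h$. In the allocations below, each $h\in H$ keeps $y_h$ unless stated otherwise.

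Declare the claimed pairs forbidden. Every valid split of $Q$ between $w$ and $j$ then gives a mixed EFX allocation involving $w$. Hence $(A_w,A_j)$ is the only valid split. The first four steps establish the hypothesis of Lemma 4.6.

**Step 1: the agents in $H$ are of two types.** For $h\in H$, let $p_h$ be the favorite good of $j$ in $Q+y_h$. Let $q_h$ be the favorite good of $w$ in $(Q+y_h)-p_h$.

No pair $C\subseteq(Q+y_h)\setminus\{p_h,q_h\}$ satisfies $C\succ_h y_h$. Otherwise, giving $p_h$ to $j$ and $C$ to $h$ would produce a $w$-state that $\mathcal A$ does not dominate. Since $h$ prefers every pair containing $y_h$ to $y_h$ itself, we get $y_h\in\{p_h,q_h\}$. There are thus two possibilities.

- *Type 1:* $p_h=y_h$ and $q_h=a$. Every pair claimed by $h$ contains $a$.
- *Type 2:* $p_h=b$ and $q_h=y_h$. Every pair claimed by $h$ contains $b$.

**Step 2: any two claimed pairs intersect.** Suppose that claimed pairs $C$ and $C'$ are disjoint. By Step 1, we may assume that $C$ is claimed by an agent $h$ of Type 1 and $C'$ by an agent $h'$ of Type 2. Then $a\ne b$, so the definition of $q_{h'}$ gives $y_{h'}\succ_w a$. We also have $y_h\succ_j b\succ_j y_{h'}$.

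Give $C$ to $h$, $C'$ to $h'$, and $y_h$ to $j$. Give $y_{h'}$ and the remaining good of $Q$ to $w$. This is a flat EFX allocation with core $Q+y_{h'}$ in which $w$ is anchored, a contradiction.

**Step 3: if $h$ claims a pair $C$, then $j$ prefers $p_h$ to every pair in $Q\setminus C$.** Suppose that $B\succ_j p_h$ for some pair $B\subseteq Q\setminus C$. Let $D$ consist of $y_h$ and the good of $Q$ outside $B\cup C$. Agent $h$ prefers both $C$ and $D$ to $y_h$. The favorite good of $w$ in $Q+y_h$ is $p_h$ or $q_h$, so it lies in $C\cup D$ by Step 1.

Give $w$ whichever of $C$ and $D$ contains this good, give the other to $h$, and give $B$ to $j$. This anchors $w$ in a flat EFX allocation, a contradiction.

**Step 4: applying Lemma 4.6.** Let $h$ claim a pair $C$, and put $T=Q\setminus C$. By Step 2, $T$ contains no claimed pair.

Suppose that $h$ has Type 1. Give $C$ to $h$, $y_h$ to $j$, and $T$ to $w$. By Steps 2 and 3, all agents other than $w$ satisfy EFX. This mixed allocation differs from $\mathcal A$, so $w$ must violate EFX, which means that $a\succ_w T$. Thus $T$ contains no strong pair for $w$, and $w$ accepts $C$ because $a\in C$. If $T$ contains a strong pair for $j$, then giving $C$ to $w$ and $T$ to $j$ is a valid split, and so $|A_w|=2$.

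Suppose that $h$ has Type 2. By Step 3, $T$ contains no strong pair for $j$, and $j$ accepts $C$ because $b\in C$. If $T$ contains a strong pair for $w$, then giving $T$ to $w$ and $C$ to $j$ is a valid split, and so $|A_w|=3$.

Consequently, if $|A_w|=2$, every claimed pair intersects every strong pair for $w$. If $|A_w|=3$, every claimed pair intersects every strong pair for $j$. Lemma 4.6 applies in both cases.

As there is only one valid split, we conclude that $a=b$, and that both $w$ and $j$ prefer $a$ to every pair in $S=Q-a$. By Step 1, no pair in $S$ is claimed.

**Step 5: no triple in $S$ is claimed.** Suppose that $h$ claims a triple $T\subseteq S$.

If $h$ has Type 1, give $T$ to $h$, $y_h$ to $j$, and $Q\setminus T$ to $w$. Here $y_h\succ_j a$, and $w$ holds $a$.

If $h$ has Type 2, give $a$ to $j$. Let $w$ choose between $T$ and $(S\setminus T)+y_h$, and give the other bundle to $h$. Here $a\succ_j y_h$, and $h$ prefers both bundles to $y_h$.

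In each case, the conclusions of Step 4 show that the allocation is EFX. It is mixed, involves $w$, and differs from $\mathcal A$, a contradiction.

**Step 6: giving $S$ to $j$.** Since $w$ is unsettled, giving $S$ to $w$ and $a$ to $j$ is not EFX. By Step 5, the reason must be that $j$ prefers some triple $T\subseteq S$ to $a$. Giving $T$ to $j$ and $Q\setminus T$ to $w$ is then a valid split.

If $w$ also preferred some triple in $S$ to $a$, we would likewise obtain a second valid split, in which $w$ holds the triple. So $w$ prefers $a$ to every triple in $S$. Together with Step 5, this shows that giving $a$ to $w$ and $S$ to $j$ is EFX. ∎

It remains to add up the allocations of the three shapes.

*Proof of Theorem 4.1.* Let $s$ be the number of settled agents. An allocation of shape $(4)$ has only one holder of four goods. Together with Lemma 4.2, this gives at least $s$ EFX allocations that are not mixed.

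Let each mixed EFX allocation divide one unit of credit equally among the unsettled agents that it involves, if there are any. By Lemma 4.5, every unsettled agent is involved in at least one such allocation. If she is involved in two or more, she receives at least $1/2$ from each. If she is involved in exactly one, then the other agent involved is settled by Lemma 4.7, and she receives the whole unit.

Hence there are at least $n-s$ mixed EFX allocations, and at least $n$ EFX allocations in total. ∎

## 5 Conclusion

We have shown that the minimum number of EFX allocations is exactly $n$ for $m=n+2$ and $m=n+3$, under both additive and monotone valuations. Together with the results of Neoh and Teh (2025) for fewer goods, this determines the minimum for all $m\le n+3$.

For monotone valuations and $n\ge3$, the minimum is zero once $m\ge n+5$ (Akrami et al. 2026). The only remaining case is therefore $m=n+4$, where it lies between $1$ (Cui, Wang, and Wei 2026) and $n$. For additive valuations, we leave the conjecture of Neoh and Teh open for $m\ge n+4$. If it holds, Theorem 3.1 shows that the additive minimum is exactly $n$ for every $m>n$.

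# Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 4.6

All complements are taken in $Q$. The following facts hold for either agent, directly from the definitions.

- She accepts at least one part of every partition into a pair and a triple, namely the part she prefers.
- She accepts every triple that contains her favorite good or one of her strong pairs.
- Every pair that she accepts is strong for her.
- She accepts a strong pair if none of her strong pairs is disjoint from it.

Call a pair a *cut* for an agent if she accepts both it and its complement.

Suppose that an agent with favorite good $f$ has a strong pair avoiding $f$. We show that she has a cut. Let $B$ be her best pair in $Q-f$, which is strong. If she accepts $B$, then $B$ is a cut, because its complement contains $f$. Otherwise, she prefers to $B$ some pair $Z$ disjoint from $B$. This pair must contain $f$, and she prefers it to every pair in $Q-f$. Its complement contains $B$, so $Z$ is a cut. In both cases,

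$$\text{her cut avoids } f \text{ or is disjoint from one of her strong pairs.}\tag{$*$}$$

Let $i$ be the agent in the hypothesis, with favorite good $a$. Let $i'$ be the other agent, with favorite good $b$. Assume that the exception in the statement does not occur.

Every forbidden pair meets all four pairs containing $a$, and so contains $a$. By the hypothesis and the facts above, $i$ accepts every forbidden pair. Moreover, if $i$ accepts a pair, its complement contains no forbidden pair.

**Case 1: $i$ has no strong pair avoiding $a$.** She accepts all four pairs containing $a$. If $a\ne b$, three of their complements contain $b$. If $a=b$, then $i'$ has a strong pair avoiding $a$, since the exception does not occur, and two of the complements contain this pair. Either way, $i'$ accepts at least two of the complements, which gives two valid splits.

**Case 2: $i$ has a strong pair avoiding $a$.** Let $Z$ be a cut for $i$ satisfying $(*)$. Then $Z$ is not forbidden. Letting $i'$ choose between $Z$ and its complement gives one valid split.

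Suppose that $i'$ accepts a pair $B$ whose complement contains a forbidden pair $C$. Give $C$ to $i$ and its complement to $i'$. This split is valid, since $i$ accepts $C$ and the complement contains $B$. It is a second valid split, because $C\ne Z$. We may therefore assume that the complement of any pair accepted by $i'$ contains no forbidden pair.

Suppose next that $i'$ has a cut $Z'$. If $Z'\ne Z$, letting $i$ choose between $Z'$ and its complement gives a second valid split. If $Z'=Z$, both assignments of $Z$ and its complement are valid.

Finally, suppose that $i'$ has no cut. Then she has no strong pair avoiding $b$, so she accepts all four pairs containing $b$. If $a\ne b$, three of their complements contain $a$. If $a=b$, at least two of them contain a strong pair for $i$. Either way, we obtain two valid splits. ∎

### A.2 The Lower Bound for $m\in\{n+1,n+2\}$

We derive these bounds of Neoh and Teh (2025) using the strict orders of Section 4. Fix an agent $w$. Let each other agent pick a favorite remaining good, and then eliminate envy cycles among them. Each of them prefers her good to every good in the unallocated set $P$.

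If $m=n+1$, giving $P$ to $w$ is EFX. Different choices of $w$ give different allocations.

Let $m=n+2$, so that $|P|=3$. If no other agent prefers a pair in $P$ to her good, then giving $P$ to $w$ is EFX. Otherwise, some agent $h$ prefers a pair $Z\subseteq P$. Take a path to $h$ from a source holding $y$, and let $t$ be the favorite good of $w$ in $P$.

If $y\succ_w t$, shift along the path with $Z$ and give $(P\setminus Z)+y$ to $w$. If not, add a good of $P-t$ to the source's bundle and give the rest of $P$ to $w$. Both allocations are flat and EFX, with $w$ anchored.

Thus every agent holds the only large bundle in an EFX allocation of shape $(3)$, or is anchored in a flat EFX allocation. Lemma 4.2 now gives at least $n$ EFX allocations. Together with Theorems 3.1 and 4.1, this proves Theorem 1.1. ∎
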